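# When the approximated gradient method for Elman networks is stable for every sample set

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Elman network with $M$ hidden and $K$ output neurons is trained on a finite sample set that it can fit exactly, with the gradient truncated after $h$ time steps. We ask when the exact fit is stable whatever the inputs are. For the approximated gradient method ($h=1$) and $K\ge M$, stability is proved under an explicit bound on the recurrent weights that does not involve the samples. For $K<M$, almost every network with fading memory is unstable for some sample set, however weak its feedback. With at least two input neurons, the same is proved for every finite $h\ge2$ and every $K$. Thus the shortest truncation is the only one that can be safe. If $h=1$ and $K<M$, or $h\ge2$ and $K\ge M$, small independent random inputs already cause the instability, provided that their excess kurtosis has the appropriate sign.

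*Key words:* Elman network; Approximated gradient method; Truncated backpropagation; Stability; Kurtosis

## 1 Introduction

The approximated gradient method trains an Elman network [4] as if the previous hidden state were an external input. It is the case $h=1$ of backpropagation through time truncated after $h$ steps [13]. Xu, Li and Wu [14] state that, for any finite sample set, it decreases the error monotonically if the weights stay bounded and the learning rate is small. Their estimate (33) contains a term linear in the weight increment, which cannot be absorbed as in their (36), and Section 5 gives a counterexample. Their aim of a guarantee valid for every sample set nevertheless suggests a basic question. *Which networks, trained on their own outputs, are stable equilibria of the method for every input sequence?*

Recent guarantees treat truncation as an error to be made small. Aicher, Foti and Fox [1] assume a bound on the relative bias. Massé and Ollivier [9] prove local convergence when the window grows during training. Schiller and Müller [11] obtain approximate stationarity, with an error exponentially small in the window. The descent theorem for the analogous method for equilibrium networks [6] assumes a well-conditioned Jacobian. Such estimates cannot answer our question, because a sample set can be arbitrarily ill-conditioned. Divergence is known in particular examples [12].

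Closest to our positive result is the analysis of Feintuch's filter [5] and of output-feedback perceptrons by positive realness and small gain [8,10]. There the signal fed back is the output itself. We use the same small-gain idea, together with a factorization that accounts for a trained output layer between the state and the error. The factorization needs $h=1$ and, for general recurrent weights, $K\ge M$. We show that both restrictions are real, for almost every network and not just in examples. The proof uses Bussgang's linearization of a nonlinearity [3]. Stability conditions that separate sub-Gaussian from super-Gaussian inputs are familiar in blind equalization [2], but we know of none for truncated backpropagation.

Sections 2 and 3 fix the network and the algorithm. Section 4 states the theorems, Section 5 works out an example, and Section 6 concludes. All proofs are in the Appendix.

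## 2 Structure of the networks

The network has $N$ input, $M$ hidden and $K$ output neurons. Its input, recurrent and output weights are $B\in\mathbb R^{M\times N}$, $A\in\mathbb R^{M\times M}$ and $C\in\mathbb R^{K\times M}$. Put $W=(B,A)$, and regard $w=(C,W)$ as a point of the Euclidean space $\mathbb R^d$, $d=M(N+M+K)$.

Let $g=\tanh$, and let $f$ be either $\tanh$ or the identity. Their componentwise versions are $G$ and $F$. Starting from $y(0)=0$, the network computes
$$u(t)=\begin{pmatrix}x(t)\\ y(t-1)\end{pmatrix},\quad s(t)=Wu(t),\quad y(t)=G(s(t)),\quad z(t)=F(Cy(t)).\tag{1}$$
The architecture of [14] has $K=1$ and $f=g$. We write $\Gamma_t=G'(s(t))$ and $D_t=F'(Cy(t))$, which are positive diagonal matrices. Norms of linear maps are operator norms. The set of all $w$ for which $A$ has spectral radius less than one is denoted by $\Omega$.

## 3 Truncated gradient learning algorithms

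Let $v=(v_0,v_1)$ be a variation of $(C,W)$. The derivative of $z(t)$ in this direction is
$$Z_tv=D_t\big(v_0y(t)+C\,\delta y(t)\big),\qquad \delta y(t)=\Gamma_t\big(v_1u(t)+A\,\delta y(t-1)\big),\quad \delta y(0)=0.\tag{2}$$
Unrolling the recursion for only $h$ steps gives
$$P_tv=D_t\Big(v_0y(t)+C\sum_{0\le j<\min(h,t)}\Gamma_tA\Gamma_{t-1}\cdots A\Gamma_{t-j}\,v_1u(t-j)\Big).\tag{3}$$
For samples $\{x(t),O(t)\}_{t=1}^Q$, the error function and its truncated gradient are
$$E(w)=\frac12\sum_{t=1}^Q\|z(t)-O(t)\|^2,\qquad p(w)=\sum_{t=1}^QP_t^T\big(z(t)-O(t)\big),$$
and the algorithm is
$$w^{k+1}=w^k-\eta\,p(w^k).\tag{4}$$
For $h=1$ this is the method of [14]. For $h\ge Q$ it is the exact gradient method.

Throughout, the targets $O(t)$ are the outputs of a network $w^*$, so $E(w^*)=0$ and $p(w^*)=0$. Stack the $P_t$ and $Z_t$ into $KQ\times d$ matrices $P$ and $Z$. Unless stated otherwise, all quantities are evaluated at $w^*$. The Hessian of $E$ is then $Z^TZ$, and the Jacobian of $p$ is
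$$J=P^TZ.$$

**Definition 1** A finite input sequence is *destabilizing* if $J$ has an eigenvalue with negative real part. The network $w^*$ is *universally stable* for the window $h$ if it has no destabilizing sequence.

For the exact gradient, every network is universally stable.

## 4 Main results

The positive result uses two assumptions. Put $c_f=1$ if $f$ is the identity, and $c_f=\cosh^2(\max_k\sum_i|C_{ki}|)$ if $f=\tanh$.

**Assumption (A1)** $A=UC$ for a matrix $U$ such that $\rho=c_f\|C\|\|U\|$ and $\mu=\|U\|/2$ satisfy $\rho^2+\mu^2<1$.

**Assumption (A2)** The rank of $Z(w)$ is constant near $w^*$.

**Remark 2** If $C$ has rank $M$, one can take $U=AC^+$, so (A1) only bounds the size of $A$. For example, if $f$ is the identity and $C^TC=c^2I$, it reads $\|A\|^2<4c^2/(4c^2+1)$. By analyticity, for each input sequence (A2) holds at almost every $w^*$. It allows fewer samples than weights.

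**Theorem 3** *Let $h=1$ and assume (A1). There is $\theta>0$, depending only on $\rho$ and $\mu$, with the following property. Take any input sequence with $Z\ne0$, and let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme nonzero singular values of $Z$.*

*(a) We have $\ker J=\ker Z$ and $\mathbb R^d=\ker J\oplus\operatorname{ran}J$. Every nonzero eigenvalue $\lambda$ of $J$ satisfies*
$$\operatorname{Re}\lambda\ge\theta|\lambda|,\qquad \theta\sigma_{\min}^2\le|\lambda|\le\sigma_{\max}^2/\theta .$$

*(b) If (A2) holds, $0<\eta<2\theta^2/\sigma_{\max}^2$, and $w^0$ is close enough to $w^*$, then $w^k$ converges geometrically to a zero of $E$. If $Z$ is injective, the limit is $w^*$.*

The choice $\eta=\theta^2/\sigma_{\max}^2$ gives $|1-\eta\lambda|^2\le1-\theta^4\sigma_{\min}^2/\sigma_{\max}^2$. So the local rate is that of the exact gradient method, up to a factor independent of the samples.

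We next drop one of the conditions $K\ge M$ and $h=1$.

- **Case I:** $h=1$ and $K<M$. Put $r=K(N+M)$.
- **Case II:** $2\le h<\infty$ and $K\ge M$. Put $r=d-M^2$.

Let $x(t)=\varepsilon\xi(t)$, where the coordinates $\xi_n(t)$ are independent, identically distributed and bounded, with mean $0$ and variance $1$. Their excess kurtosis is $\kappa=\mathbb E\,\xi_n(t)^4-3$.

**Theorem 4** *In Cases I and II there is a rational function $\Phi$ of the weights such that, for almost every $w^*\in\Omega$, we have $\Phi(w^*)\ne0$ and the following holds for every such input law.*

*(a) For small $\varepsilon>0$, the matrix $J/Q$ converges almost surely, as $Q\to\infty$, to a matrix $\bar J(\varepsilon)$. It has $r$ eigenvalues of exact order $\varepsilon^2$. The other $d-r$ are $o(\varepsilon^2)$, and their sum is*
$$\kappa\,\Phi(w^*)\,\varepsilon^4+O(\varepsilon^6).\tag{5}$$

*(b) If $\kappa\Phi(w^*)<0$ and $\varepsilon$ is small, then almost surely $x(1),\dots,x(Q)$ is destabilizing for all large $Q$.*

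*In Case I, $\Phi$ takes both signs among networks with arbitrarily small $\|A\|$.*

Random signs have $\kappa=-2$. The law with masses $\frac18,\frac34,\frac18$ at $-2,0,2$ has $\kappa=1$. Hence almost every network in $\Omega$ is destabilized by one of these two fixed laws, suitably scaled.

**Theorem 5** *Let $h$ be finite, and exclude only the case in which $N=1$, $K<M$ and $h\ge2$ all hold.*

*(a) If $h=1$ and $K\ge M$, the universally stable networks contain a nonempty open subset of $\Omega$.*

*(b) Otherwise they have measure zero in $\Omega$. More precisely, almost every $w^*\in\Omega$ has a nonempty open set of input sequences for which $w^*$ is a nondegenerate global minimum of $E$, but is an unstable fixed point of (4) for every $\eta>0$. Every neighbourhood of $w^*$ then contains a point $w$ with $E(w-\eta p(w))>E(w)$.*

## 5 A worked example

Take $N=M=K=1$, $f=\tanh$ and $(C,B,A)=(1,1,a)$ with $a=1/3$. Assumption (A1) holds, since $a^2(\cosh^41+\frac14)<0.66$. Use the three inputs $\varepsilon,0,0$ with $\varepsilon>0$ small, and write $P^{(h)}$ for the matrix $P$ with window $h$. Up to $O(\varepsilon^3)$,
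$$P^{(1)}=\varepsilon\begin{pmatrix}1&1&0\\a&0&1\\a^2&0&a\end{pmatrix},\quad P^{(2)}=\varepsilon\begin{pmatrix}1&1&0\\a&a&1\\a^2&0&2a\end{pmatrix},\quad Z=\varepsilon\begin{pmatrix}1&1&0\\a&a&1\\a^2&a^2&2a\end{pmatrix}.$$
Thus $\det P^{(2)}=a^2\varepsilon^3+O(\varepsilon^5)>0$. On the other hand, Lemma 6 below gives
$$\det Z=\det P^{(1)}=-\varepsilon\Gamma_1D_1D_2D_3\big(\Gamma_3y(2)^2-\Gamma_2y(1)y(3)\big)=-\tfrac23a^4(1-a^2)\varepsilon^5+O(\varepsilon^7)<0 .$$
For $h=1$ the algorithm converges locally to $w^*$ by Theorem 3. For $h=3$ it does so because the gradient is exact. For $h=2$ we have $\det J<0$, so $w^*$ is unstable for every learning rate.

The convergence for $h=1$ is not monotone. For $e=(0,\frac12,-1)^T$ we find
$$e^TZ(P^{(1)})^Te=-\tfrac2{81}\varepsilon^2+O(\varepsilon^4).$$
Hence $\nabla E\cdot p<0$ at $w^0=w^*+\tau Z^{-1}e$ for small $\tau\neq0$, and the first step increases $E$ for all small $\eta$. A quadratic Lyapunov function for $J$ shows that these orbits are bounded uniformly in small $\eta$. So conclusion (a) of [14, Theorem 6] fails, although its assumptions hold.

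## 6 Conclusion

Near an exact fit, the approximated gradient method has a guarantee valid for all inputs when the outputs determine the hidden state and the feedback is moderate. Having fewer outputs than hidden neurons destroys the guarantee for almost every network, and so does a longer finite window.

These results are local and concern noise-free targets. The instabilities found may be slow, as (5) indicates. The case $N=1$, $K<M$, $h\ge2$ is not settled here.

## Appendix

We prove five lemmas and then deduce the theorems.

**Lemma 6** *Let $h=1$ and $A=UC$. Define*
$$Lv=\big(v_0,\;v_1-(0,Uv_0)\big),\qquad (T\zeta)_t=\zeta_t-D_tC\Gamma_tUD_{t-1}^{-1}\zeta_{t-1},$$
*with $(T\zeta)_1=\zeta_1$. Then $TZ=PL$. Moreover $\|I-T\|\le\rho$, $\|L\|\le1+2\mu$, and $|\langle v,(I-L)v\rangle|\le\mu\|v\|^2$ for complex $v$.*

**Proof.** For $t=1$ the identity follows from $y(0)=0$. For $t\ge2$, (2) gives
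$$A\,\delta y(t-1)=U\big(D_{t-1}^{-1}Z_{t-1}v-v_0y(t-1)\big).$$
Substituting this into $Z_tv$ yields $TZ=PL$. The bound on $T$ follows from $\|D_t\|,\|\Gamma_t\|\le1$ and $\|D_t^{-1}\|\le c_f$. Finally, $\|I-L\|\le\|U\|$ and
$$|\langle v,(I-L)v\rangle|\le\|U\|\,\|v_0\|_F\|v_1\|_F\le\mu\|v\|^2.\qquad\square$$

The next two lemmas need some symbols. Let $w\in\Omega$, extend $\xi$ to all $t\in\mathbb Z$, and define the linearized network by
$$\bar y(t)=\sum_{j\ge0}A^jB\xi(t-j),\quad \bar u(t)=\begin{pmatrix}\xi(t)\\ \bar y(t-1)\end{pmatrix},\quad \bar P_tv=v_0\bar y(t)+C\sum_{j<h}A^jv_1\bar u(t-j).$$
Let $\bar Z_t$ be the last expression with $h=\infty$, and put $J_0=\mathbb E\,\bar P_t^T\bar Z_t$. Powers of vectors and the product $\circ$ are componentwise.

In Case I, let $\mathcal K=\{v:v_0W+Cv_1=0\}$ and
$$c_t(v)=-\tfrac13v_0\bar y(t)^3-C\big(\bar y(t)^2\circ v_1\bar u(t)\big),\qquad \ell_t(v)=\bar Z_tv.\tag{6}$$
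Since $\bar P_tv=(v_0W+Cv_1)\bar u(t)$, we have $\mathcal K\subset\ker J_0^T$.

In Case II, let $\mathcal K$ consist of the vectors $v(R)=\big(-CR,\;RW-(0,AR)\big)$ with $R\in\mathbb R^{M\times M}$, and put
$$c_t(v(R))=C\sum_{j\ge0}A^j\big(\tfrac13R\bar y^3-\bar y^2\circ R\bar y\big)(t-j),\qquad \ell_t(v)=\bar P_tv.\tag{7}$$
The sum in $\bar Z_tv(R)$ telescopes and gives $\bar Z_tv(R)=0$. So $\mathcal K\subset\ker J_0$.

In both cases $\dim\mathcal K=d-r$ if $C$ has full rank. Hence $\chi(\lambda)=\lambda^{r-d}\det(\lambda I-J_0)$ is a polynomial. Call $w$ *regular* if $C$ has full rank and $\chi(0)\ne0$. Then $0$ is a semisimple eigenvalue of multiplicity $d-r$, with spectral projection
$$\Pi=\chi(J_0)/\chi(0).\tag{8}$$
One of $\ker J_0$ and $\ker J_0^T$ equals $\mathcal K$. Choose a basis $v^{(m)}$ of $\mathcal K$ and the dual basis $\tilde v^{(m)}$ of the other kernel, and define
$$\Phi(w)=\sum_m\sum_{n=1}^N\sum_{t\ge0}\big\langle c_t(v^{(m)}),\ell_t(\tilde v^{(m)})\big\rangle\Big|_{\xi(0)=e_n,\ \xi(j)=0\ (j\ne0)}.\tag{9}$$
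This does not depend on the basis. The sums over time in $J_0$ and (9) are matrix geometric series. By (8), $\chi(0)$ and $\Phi$ are therefore rational functions of $w$.

**Lemma 7** *Conclusion (a) of Theorem 4 holds at every regular point.*

**Proof.** Choose a norm in which $A$ is a strict contraction. For small $\varepsilon$, the state recursion is a uniform contraction of a ball of radius $O(\varepsilon)$, and the matrices $\Gamma_tA$ are uniform contractions. So (1)–(3) have stationary solutions that are functions of the past inputs, and the solutions started from zero approach them exponentially. The ergodic theorem gives $J/Q\to\bar J=\mathbb E\,P_t^TZ_t$.

For the stationary solutions, uniformly in the input path, $s(t)$ and $y(t)$ equal $\varepsilon\bar y(t)+O(\varepsilon^3)$, while $\Gamma_t$ and $D_t$ equal $I+O(\varepsilon^2)$. Hence
$$P_t=\varepsilon\bar P_t+O(\varepsilon^3),\qquad Z_t=\varepsilon\bar Z_t+O(\varepsilon^3),\qquad \bar J=\varepsilon^2\big(J_0+O(\varepsilon^2)\big).$$
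The eigenvalues of $J_0+\Delta$ near zero have sum $\operatorname{tr}(\Pi\Delta)+O(\|\Delta\|^2)$ [7, Chapter II]. Thus the sum in question is $\operatorname{tr}(\Pi\bar J)+O(\varepsilon^6)$.

In Case I, every $v\in\mathcal K$ satisfies
$$P_tv=D_t\big[v_0\big(G(s(t))-s(t)\big)+C(\Gamma_t-I)v_1u(t)\big]=\varepsilon^3c_t(v)+O(\varepsilon^5).$$
In Case II, take $v=v(R)$ and put $\zeta(t)=\delta y(t)-Ry(t)$. By (2),
$$Z_tv=D_tC\zeta(t),\qquad \zeta(t)=\Gamma_tA\zeta(t-1)+\Gamma_tRs(t)-RG(s(t)),$$
so $Z_tv=\varepsilon^3c_t(v)+O(\varepsilon^5)$. In both cases,
$$\operatorname{tr}(\Pi\bar J)=\varepsilon^4\sum_m\mathbb E\big\langle c_t(v^{(m)}),\ell_t(\tilde v^{(m)})\big\rangle+O(\varepsilon^6).\tag{10}$$

For linear forms $X_i=\sum_\alpha X_i^\alpha\xi_\alpha$ in the input coordinates, the fourth-moment formula reads
$$\mathbb E[X_1X_2X_3X_4]=\mathbb E\big[\big(\mathbb E[X_1X_2]X_3+\mathbb E[X_1X_3]X_2+\mathbb E[X_2X_3]X_1\big)X_4\big]+\kappa\sum_\alpha X_1^\alpha X_2^\alpha X_3^\alpha X_4^\alpha .$$
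Apply it to (10), with $X_4$ a component of $\ell_t$. The last term contributes $\kappa\Phi$. The first term replaces $c_t$ by a linear expression, and we show that it contributes nothing.

In Case I, that expression is $S\bar u(t)$ for a constant matrix $S$. Since $C$ has rank $K$, it equals $\bar P_tv$ for some $v$. Its contribution is $v^TJ_0\tilde v^{(m)}=0$.

In Case II, stationarity shows that the expression is $C\sum_jA^jS\bar y(t-j)$, with $S$ independent of $j$. This is $\bar Z_tv$ for $v=(0,SW)$. Its contribution is $(\tilde v^{(m)})^TJ_0v=0$. $\square$

**Lemma 8** *In both cases there are regular points with $\Phi\ne0$. In Case I, both signs occur with $\|A\|$ arbitrarily small.*

**Proof.** Take $A=\operatorname{diag}(a_1,\dots,a_M)$ with distinct $a_i\in(0,1)$, and $B=(b,0,\dots,0)$ with all $b_i\ne0$. The weights of each input coordinate $n\ge2$ form a separate symmetric block $\sum_{j<h}A^jC^TCA^j$ of $J_0$. For $C$ of full rank, this block has rank $\min(K,M)$, which is that coordinate's share of $r$. These coordinates add nothing to (9), because an impulse in them leaves $\bar y=0$ and an impulse in the first coordinate does not reach their weights. So we may assume $N=1$.

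Identify an impulse response $(\varphi_t)_{t\ge0}$ with $\varphi(q)=\sum_t\varphi_tq^t$. Covariances become inner products of coefficient sequences, and $\langle\varphi,(1-aq)^{-1}\rangle=\varphi(a)$. Put
$$H_i=\frac1{1-a_iq},\qquad \alpha=\prod_i(1-a_iq),$$
and let $\mathcal P_n$ be the polynomials of degree at most $n$. Then $\bar y_i=b_iH_i$. The components $1,b_1qH_1,\dots,b_MqH_M$ of $\bar u$ form a basis of
$$\mathcal U=\mathcal P_M/\alpha=\operatorname{span}\{1,H_1,\dots,H_M\}.$$

*Case I.* Let $C$ have the rows $\tau(e_1+e_2),\tau e_3,\dots,\tau e_{K+1}$, and let $\tau\to\infty$. After division by $\tau^2$, both $J_0$ and the bilinear form $\sum_t\langle c_t,\ell_t\rangle$ tend to their $(v_1,v_1)$ blocks at $\tau=1$. If the limit of $J_0/\tau^2$ has $r$ nonzero eigenvalues, then $w$ is regular for large $\tau$. By (8), $\Phi/\tau^2$ then tends to the value $\hat\Phi$ computed with $v_0=0$ and $\tau=1$.

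The limit matrix is block diagonal with respect to the groups of rows $\{1,2\},\{3\},\dots,\{M\}$ of $v_1$. Rows $i>K+1$ have a zero block and $c_t=0$. For $3\le i\le K+1$, the block is the form $\langle\varphi,H_i\varphi'\rangle$ on $\mathcal U$. It is invertible, since $\operatorname{Re}H_i>0$ on the unit circle.

Write rows 1 and 2 as $\nu+\omega$ and $\nu-\omega$, and put $\varphi_\nu=\nu\cdot\bar u$ and $\varphi_\omega=\omega\cdot\bar u$. The first output components are
$$\bar Pv=2\varphi_\nu,\qquad \bar Zv=(H_1+H_2)\varphi_\nu+(H_1-H_2)\varphi_\omega .\tag{11}$$
In the coordinates $(\nu,\omega)$ this block is triangular, with an invertible $(\nu,\nu)$ part and zero $\omega$ rows. Altogether there are $K(M+1)=r$ nonzero eigenvalues.

The left kernel of this block is $\{\nu=0\}$. The right kernel is given by $\bar Zv\perp\mathcal U$, that is, by the vanishing of $\bar Zv$ at $0,a_1,\dots,a_M$. Since $\bar Zv\in\mathcal P_{M+1}H_1H_2/\alpha$, on the right kernel we have
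$$\bar Zv=\Lambda(\varphi_\omega)\,\ell_*,\qquad \ell_*=\frac{qH_1H_2}{\alpha}\prod_j(q-a_j),$$
for a linear functional $\Lambda$. Multiply (11) by $\alpha/(H_1H_2)$ and evaluate at $q_0=2/(a_1+a_2)$. This gives
$$\Lambda(\varphi)=(a_1-a_2)\,\frac{(\alpha\varphi)(q_0)}{\prod_j(q_0-a_j)}.$$

Dual bases are obtained by taking $\omega=e_m$ in the left kernel and $\omega=e_m/2$ in the right kernel. For the former, $c_t=-(\bar y_1^2-\bar y_2^2)\bar u_m$. Using $\ell_*(0)=0$, we obtain
$$\hat\Phi=-\frac12\sum_{j=1}^M\frac{b_j^2}{a_j}\,\Lambda(qH_j)\,\big[b_1^2\ell_*(a_1^2a_j)-b_2^2\ell_*(a_2^2a_j)\big].$$
The coefficient of $b_1^4$ is $-\Lambda(qH_1)\ell_*(a_1^3)/(2a_1)$. The factor $\Lambda(qH_1)$ is nonzero unless some $a_j$ equals $(a_1+a_2)/2$. The factor $\ell_*(a_1^3)$ changes sign when $a_2$ passes through $a_1^3$, the other $a_j$ being fixed and generic. Taking $b_1$ large gives both signs of $\hat\Phi$, and all the $a_j$ may be arbitrarily small.

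*Case II.* Let $C$ be $\tau I_M$ with $K-M$ zero rows added. Each row of $v_0$ beyond the $M$th gives a separate positive definite block of $J_0$. For $i\le M$, the $i$th rows of $v_0$ and $v_1$ form a block, in which
$$\bar Pv=\varphi_0+\tau S_i\varphi_1,\qquad \bar Zv=\varphi_0+\tau H_i\varphi_1,\qquad S_i=\big(1-(a_iq)^h\big)H_i.$$
Here $\varphi_0\in\operatorname{span}\{H_j\}\subset H_i\mathcal U$ and $\varphi_1\in\mathcal U$. We have
$$\langle S_i\varphi,H_i\varphi\rangle\ge(1-a_i^h)\|H_i\varphi\|^2.\tag{12}$$
So for large $\tau$ each such block has $M+1$ nonzero eigenvalues, and $w$ is regular.

Let $E_{ij}$ denote the matrix units. The right kernel has the basis $v(-E_{ij}/\tau)$, for which $v_0=E_{ij}$ and $v_1=O(1/\tau)$. By (12), the left kernel has a basis with the same two properties. For that basis, the only nonzero component of $\ell$ is the $i$th, and it equals $b_j\ell_{ij}$, where
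$$\ell_{ij}\in H_j+S_i\,\mathcal U,\qquad \ell_{ij}\perp H_i\,\mathcal U.\tag{13}$$
The two bases are dual up to $O(\tau^{-2})$. With all $b_i=1$, (7) therefore gives
$$\lim_{\tau\to\infty}\Phi=\sum_{i,j}\Big\langle\ell_{ij},\;H_i\Big(\frac1{1-a_i^2a_jq}-\frac1{3(1-a_j^3q)}\Big)\Big\rangle.\tag{14}$$

Now let all $a_i$ tend to a common value $a\in(0,1)$, and write $H,S$ for the limits of $H_i,S_i$. The space $\mathcal P_M/\alpha$ varies continuously, and by (12) the problem (13) stays uniquely solvable. So every $\ell_{ij}$ tends to the function $\ell\in H+SH^M\mathcal P_M$ that is orthogonal to $H^{M+1}\mathcal P_M$. This orthogonality means that $\ell$ vanishes to order at least $M+1$ at $q=a$. By partial fractions, (14) tends to
$$\frac{2M^2}3\Big\langle\ell,\frac H{1-a^3q}\Big\rangle=-\frac{2M^2a^2}{3(1-a^2)}\,\ell(a^3).$$

The function $\ell/(SH^M)$ differs by an element of $\mathcal P_M$ from $\psi(aq)$, where
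$$\psi(x)=\frac{(1-x)^{M-1}}{1+x+\dots+x^{h-1}}.$$
By Taylor's theorem, $\ell(a^3)$ is a nonzero multiple of $\psi^{(M+1)}(x)$ for some $x\in(a^4,a^2)$. Since $h\ge2$, the function $\psi$ is not a polynomial. It is analytic at zero, so $\psi^{(M+1)}$ has no zero in $(0,a^2)$ for small $a$. Hence (14) is nonzero for suitable distinct $a_i$. $\square$

**Lemma 9** *If $N\ge2$, $M\ge2$ and $2\le h<\infty$, almost every network has a destabilizing sequence.*

**Proof.** Let $B_j$ be the rows of $B$, let $C_1$ be the first column of $C$, and put $a=A_{11}$. We may assume that $a\ne0$, that $C_1\ne0$, and that $B_1,B_j$ are linearly independent for each $j\ge2$.

*Step 1: saturating all neurons but one.* Choose vectors $n,n'$ with $B_1n=0$, $B_1n'=1$, and $B_jn\ne0$ for $j\ge2$. Let $y^\circ$ have first entry $0$ and $j$th entry $\operatorname{sign}(B_jn)$. Given $\sigma\in\mathbb R^Q$, put $g_t=g(\sigma_t)$, $g_0=0$ and $\gamma_t=g'(\sigma_t)$. Put $\iota_1=0$, and $\iota_t=1$ for $t\ge2$. Use the inputs
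$$x(t)=\tau n+\big(\sigma_t-ag_{t-1}-(Ay^\circ)_1\iota_t\big)n'.$$
Up to errors exponentially small in $\tau$, we have $y(t)=y^\circ+g_te_1$ and $\Gamma_t=\gamma_tE_{11}$. To the same accuracy, $u(t)$ is the image of $\phi_t=(1,\sigma_t,g_{t-1},\iota_t)$ under an injective linear map that does not depend on $t$.

Hence $P=\hat PR_\tau$ and $Z=\hat ZR_\tau$, up to exponentially small errors. Here $R_\tau:\mathbb R^d\to\mathbb R^K\times\mathbb R^K\times\mathbb R^4$ is surjective for $\tau>0$ and affine in $\tau$, and
$$\hat P_t(\beta,\beta',\nu)=\hat D_t\big(\beta+\beta'g_t+C_1m_t\big),\qquad m_t=\sum_{j<\min(h,t)}a^j\gamma_t\cdots\gamma_{t-j}\;\nu\cdot\phi_{t-j}.$$
The matrix $\hat D_t=F'(Cy^\circ+g_tC_1)$ depends on $t$ only through $\sigma_t$, and $\hat Z$ is the same expression with $h=\infty$. Put $\hat J=\hat P^T\hat Z$.

Up to an exponentially small error, the $(2K+4)$th elementary symmetric function of the eigenvalues of $J$ is $\det\hat J\cdot\det(R_\tau R_\tau^T)$. The second factor is a polynomial in $\tau$, positive for $\tau>0$. For a real matrix with spectrum in the closed right half-plane, all these symmetric functions are nonnegative. So it suffices to find $\sigma$ with $\det\hat J<0$.

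*Step 2: a zero of the determinant.* Fix $\sigma^0\in\{-1,0,1\}^Q$ containing every word of length $h+1$ in these three letters. Let $\hat v=(0,C_1,\nu)$, where $\nu\cdot\phi_t=-\frac12\sigma_t\sinh2-ag_{t-1}$. Then $\hat Z_t\hat v=\hat D_tC_1\zeta_t$, with $\zeta_0=0$ and
$$\zeta_t=a\gamma_t\zeta_{t-1}+\tfrac12\gamma_t\big(\sinh2\sigma_t-\sigma_t\sinh2\big).$$
The bracket has simple zeros at $-1,0,1$. So at $\sigma^0$ we have $\hat Z\hat v=0$, and the triangular matrix $\partial\zeta/\partial\sigma$ is invertible.

We claim that $\hat J(\sigma^0)$ has corank one for all but finitely many $a$, when $C$ and $y^\circ$ are fixed. Its entries are polynomials in $a$, so it is enough to treat $a=0$. There $\hat P=\hat Z$, and the kernel is given by
$$\beta+\beta'g_t+C_1\gamma_t\,\nu\cdot\phi_t=0\quad\text{for all }t.$$
Varying $\sigma_{t-1}$ gives $\nu_3=0$. Comparing $t=1$ with a later time carrying the same letter gives $\nu_4=0$. The even part in $\sigma_t$ then gives $\beta=0$ and $\nu_1=0$. The odd part determines $\beta'$ from $\nu_2$. This proves the claim. There are finitely many possible $y^\circ$, so the corank is one for almost every network.

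*Step 3: a change of sign.* Let $\tilde v=(\beta,\beta',\nu)$ span the left kernel of $\hat J(\sigma^0)$. At $\sigma^0$, the differential of $\det\hat J$ is a nonzero multiple of
$$\tilde v^T(d\hat J)\hat v=\sum_t\big(C_1^T\hat D_t\hat P_t\tilde v\big)\,d\zeta_t .$$
Suppose that it vanishes. Then every coefficient vanishes, so the quantity $m_t$ associated with $\tilde v$ is a function of $\sigma_t$ alone.

For $t>h$, the letter $\sigma_{t-h}$ enters $m_t$ only through the term $j=h-1$. Since all words occur and $a\ne0$, we get $\nu_3=0$. Now $\sigma_{t-h+1}$ also enters only through that term, and $t-h+1\ne t$ because $h\ge2$. Hence $g'(\sigma)(\nu_1+\nu_4+\nu_2\sigma)$ is constant on $\{-1,0,1\}$, which forces $\nu_2=0$ and $\nu_1+\nu_4=0$.

Thus $m_t=0$ for $t>h$, and hence for all $t$. From $m_1=\gamma_1\nu_1$ we get $\nu=0$. Then $\hat P\tilde v=\hat Z\tilde v$, so $0=\tilde v^T\hat J\tilde v=\|\hat Z\tilde v\|^2$. This gives $\beta=\beta'=0$, a contradiction. Therefore $\det\hat J$ takes negative values near $\sigma^0$. $\square$

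**Lemma 10** *For almost every network and all sufficiently large $Q$, the matrix $Z$ is injective for a dense set of input sequences of length $Q$.*

**Proof.** Assume that the columns $C_i$ and the rows $B_i$ are nonzero, and that $B_i\ne\pm B_j$ for $i\ne j$. We first show that a real identity
$$v_0G(Bx+\beta)+CG'(Bx+\beta)(Vx+\beta')=0\quad\text{for all }x\tag{15}$$
forces $v_0=0$, $V=0$ and $\beta'=0$.

Restrict it to a line $x=\tau e$ on which the numbers $|B_ie|$ are distinct and nonzero, and continue it to complex $\tau$. The neuron with the largest $|B_ie|$ has a nonreal pole $\tau_0$ that is closer to the real axis than all poles of the other neurons. The double pole gives $\tau_0V_ie+\beta_i'=0$, so $V_ie=\beta_i'=0$. The simple pole then shows that column $i$ of $v_0$ vanishes. Remove this neuron and repeat. The admissible directions $e$ are dense, so the assertion follows.

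Choose a sequence, of length $Q_0$, that maximizes the rank of $Z$ among all finite sequences. Let $v=(v_0,(V,V'))\in\ker Z$. By maximality, $Z_tv=0$ on every continuation. At time $Q_0+1$, (15) gives $v_0=0$, $V=0$ and $\delta y(Q_0+1)=0$. At time $Q_0+2$ it gives $V'y(Q_0+1)=0$ for every $x(Q_0+1)$. The same pole argument gives $V'=0$.

So $Z$ is injective for this sequence. Prefixing zero inputs only adds zero rows to $Z$, and analyticity in the inputs finishes the proof. $\square$

**Proof of Theorem 3.** Let $Jv=\lambda v$ with $v\ne0$ complex. By Lemma 6,
$$\lambda\langle v,Lv\rangle=\langle Zv,PLv\rangle=\langle Zv,TZv\rangle .$$
Therefore
$$\lambda=\frac{\|Zv\|^2}{\|v\|^2}\cdot\frac{1-\omega_1}{1-\omega_2},\qquad|\omega_1|\le\rho,\quad|\omega_2|\le\mu.\tag{16}$$
This shows that $\ker J=\ker Z$ and gives the upper bound on $|\lambda|$. For $\lambda\neq0$ it also gives
$$|\arg\lambda|\le\arcsin\rho+\arcsin\mu<\pi/2,$$
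where the last inequality is equivalent to $\rho^2+\mu^2<1$.

Now let $v\in\operatorname{ran}J\subset\operatorname{ran}P^T$. Then $L^Tv\in\operatorname{ran}Z^T$. If $v'$ is the orthogonal projection of $v$ onto $\operatorname{ran}Z^T$, then
$$(1-\mu)\|v\|^2\le|\langle v,L^Tv\rangle|=|\langle v',L^Tv\rangle|\le(1+2\mu)\|v'\|\,\|v\|.$$
Hence $\|Zv\|\ge\sigma_{\min}\frac{1-\mu}{1+2\mu}\|v\|$. This proves that $\ker J\cap\operatorname{ran}J=0$. With (16) it also gives the lower bound on $|\lambda|$, and (a) follows.

For (b), the constant rank theorem gives local coordinates $(\beta,\zeta)$, centred at $w^*$, in which $\{E=0\}=\{\zeta=0\}$. This manifold has tangent space $\ker J$ at $w^*$ and consists of fixed points. So (4) takes the form
$$(\beta,\zeta)\mapsto\Big(\beta+O(\|\zeta\|),\;S\zeta+O\big(\|\zeta\|(\|\beta\|+\|\zeta\|)\big)\Big).$$
By (a), the eigenvalues of $S$ are the numbers $1-\eta\lambda$ with $\lambda\ne0$, and
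$$|1-\eta\lambda|^2\le1-\eta|\lambda|(2\theta-\eta|\lambda|)<1.$$
In an adapted norm, $\zeta$ therefore contracts geometrically as long as the orbit stays in a small neighbourhood. Meanwhile the total displacement of $\beta$ is $O(\|\zeta^0\|)$. An orbit starting close enough never leaves the neighbourhood, and it converges geometrically to a point with $\zeta=0$. If $Z$ is injective, that point is $w^*$. $\square$

**Proof of Theorem 4.** By Lemma 8, the rational functions $\chi(0)$ and $\Phi$ are not identically zero. So almost every point of $\Omega$ is regular and has $\Phi\ne0$. Lemma 7 gives (a). If $\kappa\Phi<0$ and $\varepsilon$ is small, (5) shows that $\bar J$ has an eigenvalue with negative real part. The same then holds for $J/Q$ when $Q$ is large, which is (b). The last assertion is part of Lemma 8. $\square$

**Proof of Theorem 5.** Let $h=1$ and $K\ge M$. The networks for which $C$ has rank $M$ and (A1) holds with $U=AC^+$ form a nonempty open set. They satisfy $\|A\|\le\rho<1$, and they are universally stable by Theorem 3. This proves (a).

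In the remaining cases, Theorem 4 or Lemma 9 gives a destabilizing sequence for almost every $w^*\in\Omega$. Prefixing zero inputs does not change $J$, and being destabilizing is an open condition. By Lemma 10, there is a nonempty open set of destabilizing sequences for which $Z^TZ$ is positive definite.

For such a sequence and any $\eta>0$, the matrix $I-\eta J$ has an eigenvalue of modulus greater than one, so $w^*$ is unstable. If $E(w-\eta p(w))\le E(w)$ held throughout a neighbourhood of the strict minimum $w^*$, then $E$ would be a Lyapunov function and $w^*$ would be stable. This proves (b). $\square$
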